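# Nearly Memoryless Abstractions of Stochastic Delivery Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot must visit $k$ sites and return home, while its motion is disturbed by both chance and an opponent. The state space of this game contains a bit for every site. We prove that the bits can be discarded at a polylogarithmic loss. Whenever all sites are reachable, the optimal expected cost is within a factor $O(\log^3 k)$ of a *hop bound*, which refers only to single trips between sites. This extends, with a larger logarithmic factor, both Matthews' bound for Markov chains and the Frieze–Galbiati–Maffioli bound for directed graphs. It follows that an opponent with $k+1$ memory states is optimal up to the same factor. We also show that the gap problem for the optimal cost is NP-complete for every gap between $C\log^3 k$ and $k^{1-\epsilon}$. Nevertheless, the robot can play within $O(\sqrt k)$ of optimal by solving only $k$ navigation problems.

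## Introduction

A courier robot leaves its charging station with a cart of parcels. Its wheels slip, people block the corridors, and its designers know the odds of such events only roughly. Even so, it can plan a trip to any one office by dynamic programming. The difficulty lies in planning the whole round, because the best next move depends on which parcels are still in the cart.

Lane and Kaelbling (2002) proposed to separate these two problems. They hide navigation inside one macro action per destination and pass the rest to a traveling salesman solver. They bound the error of treating the macros as deterministic, but leave open how much is lost by adopting the macros in the first place. Outside their office domain, that loss can be nearly linear in the number $k$ of destinations. The question behind their proposal remains: *is the cost of the whole round determined by the costs of single trips?*

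We show that it is, up to a factor $O(\log^3 k)$, provided that a trip may aim at a set of destinations with a price on each. No near-determinism or symmetry is needed. We do not even need a fixed transition law, since the result holds for stochastic games. These include Markov decision processes (MDPs), robust MDPs, and worst-case nondeterministic planning.

The opponent changes the nature of the problem. We prove that, unless P = NP, no polynomial-time relaxation approximates the cost of the game within $k^{1-\epsilon}$. Our main theorem therefore cannot come from rounding a tractable linear program. Its proof rests on a weaker property than convexity: the maximum of two consistent heuristics is consistent.

## Formal Development

This section defines the game, the macros, the hop bound, and two ways of planning.

### Stochastic Games and Macros

Let $\mathcal X$ be a finite set of states. At state $x$ the robot picks one of finitely many actions $a$ and pays $c_a>0$. The opponent then picks a distribution $p$ from a finite set $\mathcal P_a$, and the next state is drawn from $p$. Both players see the history and may randomize.

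If every $\mathcal P_a$ is a singleton, this is an MDP. If $\mathcal P_a$ lists the vertices of an uncertainty polytope, it is a robust MDP (Iyengar 2005; Nilim & El Ghaoui 2005).

For $f:\mathcal X\to\mathbb R$, write
$$\mathcal Bf(x)=\min_a\Big[c_a+\max_{p\in\mathcal P_a}p\cdot f\Big].$$
Call $f$ *consistent* if $f\le\mathcal Bf$. Constants are consistent. Since $\mathcal B$ is monotone and commutes with adding constants, consistency is preserved by adding constants and by taking finite-valued pointwise suprema.

The opponent *defends* $f$ by always choosing a $p$ that maximizes $p\cdot f$. If $f$ is consistent, the accumulated cost plus $f(\text{current state})$ is then a submartingale with bounded increments. A run of finite expected cost has finite expected length, so optional stopping gives
$$\mathrm E[\text{cost}+f(\text{end})]\ \ge\ f(\text{start}).\tag{1}$$

A *macro* is a stationary policy together with a set of states at which it stops, as in the options of Sutton, Precup, and Singh (1999). It may stop immediately.

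### Domain Description

We are given a set $T\subseteq\mathcal X$ of $k\ge2$ *sites*, one of which is the depot $r$. Our only assumption is reachability: from any state, the robot can reach any chosen site at an expected cost that is bounded over all opponents.

The robot starts at $r$, must visit every site, and must then return to $r$. Let $V$ be the infimum, over its strategies, of the worst-case expected cost. A site is *pending* until it has been visited.

**Lemma 1** *Let $Z\subseteq T$ be nonempty and let $g$ assign a real price to each site in $Z$. There is a largest consistent function $H_Zg$ that is at most $g$ on $Z$. Moreover, some macro stops in $Z$ and guarantees*
$$\mathrm E[\text{cost}+g(\text{end})]\le H_Zg(x)$$
*from every state $x$ against every opponent.*

**Proof:** By (1) and reachability, the consistent functions that are at most $g$ on $Z$ are uniformly bounded above. Their supremum $h$ is consistent. Put $h'=\min(g,\mathcal Bh)$ on $Z$ and $h'=\mathcal Bh$ elsewhere. Then $h\le h'\le\mathcal Bh\le\mathcal Bh'$, so $h'=h$ by maximality.

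Let the macro stop at the states of $Z$ where $h=g$. At all other states $h=\mathcal Bh$, and it takes a minimizing action. The accumulated cost plus $h$ is a supermartingale. As $h$ is bounded and costs are positive, the macro stops in finite expected time, and the guarantee follows. □

Computing $H_Zg$ is a navigation problem on $\mathcal X$, with no delivery bits. It is a stochastic shortest path game (Patek & Bertsekas 1999). The definition gives two facts:

- **(a)** If $g\le g'+c$ on $Z$ for a constant $c$, then $H_Zg\le H_Zg'+c$.
- **(b)** If $f$ is consistent, then $f\le H_Zf$, with equality on $Z$.

Write $d(x,t)=H_{\{t\}}0(x)$ for the optimal cost of reaching $t$ from $x$. By (a) and (b), every consistent $f$ satisfies
$$f(x)\le d(x,t)+f(t).\tag{2}$$

### Optimality Criterion

Fix a set $S\subseteq T$ with $|S|\ge2$ and a consistent function $g$. The *toll* at $s\in S$ is the cost of moving to some other member of $S$, adjusted for the change in price:
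$$\iota_{S,g}(s)=H_{S-s}\,g(s)-g(s)\ \ge 0 .$$
The *hop bound* is the largest total toll,
$$\Lambda=\sup_{S,g}\ \sum_{s\in S}\iota_{S,g}(s).\tag{3}$$
Taking $S=\{s,t\}$ and $g=0$ shows that
$$0<d(s,t)+d(t,s)\le\Lambda\qquad\text{for distinct sites }s,t.\tag{4}$$

In a deterministic graph, the sum in (3) is the dual objective of the assignment relaxation of the traveling salesman problem on $S$. In any game, it involves no ordering of the sites and no record of past deliveries.

### Planning with Set-Valued Macros

Both of our plans proceed in *passes*. A pass starts and ends at a site. Let $R$ be the set of sites pending at its start, and let $n=|R|$. When nothing is pending after a pass, the robot goes home.

**Prize passes.** Place a prize $w>0$ at each site of a set $P\subseteq R$. The robot runs $m$ macros in succession, each stopping in $R$. It collects a site's prize the first time a macro stops there, and it pays $g$ at its final position. For consistent $g$, define
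$$F_0^Pg=g,\qquad F_m^Pg=H_R\Big(t\mapsto F_{m-1}^{P-t}g(t)-w\,\mathbf 1[t\in P]\Big).\tag{5}$$
By Lemma 1, $F_m^Pg$ is consistent, and the robot can hold its expected net payment to at most $F_m^Pg(\text{start})$. A prize pass plays this strategy with $P=R$ and $g=0$. We choose $w$ and $m$ in the analysis.

**Layered passes.** Recursion (5) is exponentially large. The following pass is much cheaper to compute.

1. Order $R$ uniformly at random, and let $s^*$ be the last site.
2. Put $z=\lceil\sqrt n\rceil$ and $q=\lfloor(n-1)/z\rfloor$. Let $Z_1,\dots,Z_q$ be the first $q$ consecutive blocks of size $z$.
3. Compute $g_0=0$ and $g_i=H_{Z_i}g_{i-1}$ for $i=1,\dots,q$.
4. Go to $s^*$. Then run the macros that attain $g_q,g_{q-1},\dots,g_1$, in that order.

## Analysis of the Plans

Our main result is the following approximate min–max relation.

**Theorem 1** *In every delivery game,*
$$\tfrac12\Lambda\ \le\ V\ \le\ 16(\log_2k)^2(1+\ln k)\,\Lambda .$$
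*An opponent with at most $k+1$ memory states enforces the lower bound. Prize passes achieve the upper bound.*

**Proof of the lower bound:** Let $D=\max_t\,[d(r,t)+d(t,r)]$. The opponent can force cost $D$ by defending $d(\cdot,t)$ until a maximizing $t$ is visited, and defending $d(\cdot,r)$ afterwards.

Now fix $S$ and a consistent $g$. Write $\iota=\iota_{S,g}$ and $f_s=H_{S-s}g$. The opponent begins by defending $g$. Whenever the robot is at some $s\in S$, including at time zero, it switches to defending $f_s$. Consider
$$Y=\text{cost so far}+(\text{defended function})(\text{current state})+\sum_{s\in S\text{ unvisited}}\iota(s).$$
Between switches, $Y$ is a submartingale. By (b), a switch at $s$ raises the middle term from $g(s)$ to $g(s)+\iota(s)$. It lowers the last term by at most $\iota(s)$. So $Y$ is a submartingale throughout, and
$$\mathrm E[\text{cost}]\ge g(r)+\sum_{s\in S}\iota(s)-\max_{s\in S}f_s(r).$$
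For any $t\in S-s$, two applications of (2) give
$$f_s(r)\le d(r,t)+g(t)\le D+g(r).$$
This opponent therefore forces cost at least $\sum_s\iota(s)-D$. The better of the two opponents forces at least $\frac12\sum_s\iota(s)$. In particular, $\Lambda\le2V<\infty$.

It remains to see that the supremum in (3) is attained. For fixed $S$, it is the supremum of $\sum_{s\in S}(f_s(s)-g(s))$ over consistent functions $g$ and $f_s$ with $f_s\le g$ on $S-s$. For each of these functions and each action, fix the distribution that witnesses consistency. This leaves finitely many linear programs, and each feasible one attains its finite optimum. □

For the upper bound, fix $R$ and write $\langle f\rangle=\frac1n\sum_{s\in R}f(s)$. We first show that heading for a random set is cheap on average.

**Lemma 2** *Let $f$ be consistent, and let $Z$ be a uniformly random subset of $R$ of size $z$, where $1\le z<n$. Then*
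$$\mathrm E\langle H_Zf\rangle\le\langle f\rangle+\frac{\Lambda}{z+1}.$$

**Proof:** Pick $s\in R$ uniformly and independently of $Z$. If $s\in Z$, then $H_Zf(s)=f(s)$. Otherwise, condition on $S=Z\cup\{s\}$. Then $s$ is uniform in $S$, and $H_Zf(s)-f(s)=\iota_{S,f}(s)$. These $z+1$ tolls sum to at most $\Lambda$. □

We will join two runs of $m$ macros into a run of $2m$. The first run removes a set $A$ of prizes, and the opponent may correlate $A$ with the place where that run ends. We concede this entirely, by letting the opponent choose the worst $A$ separately for every ending place. The next lemma bounds the cost of the concession.

**Lemma 3** *Let $(f_B)_{B\subseteq R}$ be consistent functions with $f_B\le f_{B'}$ whenever $B\subseteq B'$. Suppose that $\langle f_B\rangle\le U+\gamma|B|$ for all $B$, where $\gamma\ge0$. Then, for all integers $m\ge1$ and $1\le z<n$,*
$$\Big\langle\max_{|A|\le m}f_A\Big\rangle\ \le\ U+2z\gamma m+\frac{2\Lambda}{z+1}.$$

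**Proof:** Call the left side $M$. Let $B_0=\emptyset$. Let $B_{i+1}=B_i\cup A_i$, where $A_i$ maximizes $\langle f_{B_i\cup A}\rangle$ over all $A$ with $|A|\le m$. Put $e_i=M-\langle f_{B_i}\rangle$.

Take any $A$ with $|A|\le m$ and any nonempty $Z\subseteq R$. The difference $f_{B_i\cup A}-f_{B_i}$ is nonnegative, so its maximum on $Z$ is at most its sum on $Z$. By (b) and (a),
$$f_A\ \le\ f_{B_i\cup A}\ \le\ H_Zf_{B_i\cup A}\ \le\ H_Zf_{B_i}+\sum_{t\in Z}\big(f_{B_i\cup A}-f_{B_i}\big)(t).$$
Average over all $Z$ of a given size $y$, where $1\le y\le z$. By the choice of $A_i$,
$$f_A\le\mathrm E\,H_Zf_{B_i}+y\,(e_i-e_{i+1}).$$
The right side does not depend on $A$. Maximize over $A$, average over $R$, and apply Lemma 2. This gives $e_i\le\Lambda/(y+1)+y(e_i-e_{i+1})$, or
$$e_{i+1}\le\Big(1-\frac1y\Big)e_i+\frac{\Lambda}{y(y+1)}.\tag{6}$$

We claim that $e_{2y}\le2\Lambda/(y+1)$ for $1\le y\le z$. For $y=1$, (6) gives $e_2\le\Lambda/2$. For larger $y$, apply (6) twice, starting from $e_{2y-2}\le2\Lambda/y$:
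$$e_{2y}\le\Big(1-\frac1y\Big)^2\frac{2\Lambda}{y}+\Big(2-\frac1y\Big)\frac{\Lambda}{y(y+1)}=\frac{2y^3-3y+2}{y^3(y+1)}\,\Lambda\le\frac{2\Lambda}{y+1}.$$
Finally, $M=\langle f_{B_{2z}}\rangle+e_{2z}$ and $|B_{2z}|\le2zm$. □

We can now show that, from an average starting site, a long run earns a large share of its nominal prize money.

**Lemma 4** *Let $L\ge4$ and $w=L^2\Lambda/n$. Let $m=2^j$, where either $j=0$ or $m\le2n/L$. For every $P\subseteq R$ and every consistent $g$,*
$$\langle F_m^Pg\rangle\ \le\ \langle g\rangle-mw\Big(\frac{|P|}{n}-\frac{2j}{L}\Big).$$

**Proof:** By induction on (5), $F_m^Pg$ is nondecreasing in $g$ and nonincreasing in $P$. We also have
$$F_{a+b}^Pg\ \le\ F_a^P\Big(\max_{|A|\le a}F_b^{P-A}g\Big).\tag{7}$$
This is trivial for $a=0$. For $a\ge1$, expand the left side by (5) and apply (7) for $a-1$ to each $F_{a-1+b}^{P-t}g$. The sets removed have the form $A\cup\{t\}$ and have size at most $a$. Monotonicity in the terminal price then gives (7).

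We prove the lemma by induction on $j$, for all $P$ and $g$ at once. For $j=0$, it follows from $F_1^Pg(s)\le g(s)-w\mathbf 1[s\in P]$ for $s\in R$.

Suppose that it holds for $m=2^j\le n/L$. Put
$$\pi=mw\Big(\frac{|P|}n-\frac{2j}L\Big),\qquad f_B=F_m^{P-B}g,\qquad g'=\max_{|A|\le m}f_A .$$
By the induction hypothesis, Lemma 3 applies with $U=\langle g\rangle-\pi$ and $\gamma=mw/n$. Take $z=\lfloor n/(mL)\rfloor$, so that $1\le z<n$. Each of the two error terms in Lemma 3 is at most $2mw/L$. Hence
$$\langle g'\rangle\le\langle g\rangle-\pi+4mw/L .$$
The function $g'$ is a maximum of consistent functions, so it is consistent. The induction hypothesis therefore applies to it as well. By (7),
$$\langle F_{2m}^Pg\rangle\le\langle F_m^Pg'\rangle\le\langle g'\rangle-\pi\le\langle g\rangle-2mw\Big(\frac{|P|}n-\frac{2(j+1)}L\Big).\qquad\square$$

**Proof of the upper bound in Theorem 1:** Let $L=4\log_2k$. In a pass with $n$ pending sites, put $w=L^2\Lambda/n$. Let $m=2^j$, where $j\ge0$ is least such that $m\ge4n/L^2$. If $j\ge1$, then $m<8n/L^2\le2n/L$. So Lemma 4 applies, and $2j/L\le1/2$. Thus
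$$\langle F_m^R0\rangle\le-mw/2\le-2\Lambda .$$
Some $s\in R$ has $F_m^R0(s)\le-2\Lambda$. By (2) and (4), $F_m^R0\le-\Lambda$ at every site, including the one where the pass starts. If $N$ is the number of prizes collected in the pass, then against every opponent
$$\mathrm E[\text{cost of the pass}-wN]\le-\Lambda .$$

Let $\Phi=L^2\Lambda\sum_{i=1}^{n}1/i$, where $n$ is the current number of pending sites. A pass visits at least $N$ pending sites, so it lowers $\Phi$ by at least $wN$. The accumulated cost plus $\Phi$ is nonnegative, and its conditional expectation falls by at least $\Lambda$ in every pass.

The expected number of passes is therefore finite. Since there is at least one, their total expected cost is at most $L^2\Lambda(1+\ln k)-\Lambda$. By (4), going home costs at most $\Lambda$. □

Layered passes give a weaker guarantee, but they need neither recursion (5) nor knowledge of $\Lambda$.

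**Theorem 2** *Layered passes have expected cost at most $(16\sqrt k+2)V$ against every opponent. They require at most $k$ computations of the form $H_Zg$.*

**Proof:** Given the random order, a pass has expected cost at most $\Lambda+g_q(s^*)$, by (4) and Lemma 1.

Condition on $Z_1,\dots,Z_{i-1}$ and on the set $S=Z_i\cup\{s^*\}$. Then $g_{i-1}$ is fixed and $s^*$ is uniform in $S$. So
$$\mathrm E\,[g_i(s^*)-g_{i-1}(s^*)]=\mathrm E\,\iota_{S,g_{i-1}}(s^*)\le\frac{\Lambda}{z+1}.$$
Since $q\le z$, the pass costs at most $2\Lambda$ in expectation.

The pass visits at least $q+1=\lceil n/z\rceil\ge\sqrt n/2$ pending sites, which lowers $\sqrt n$ by at least $1/4$. There are thus at most $4\sqrt k$ passes. With the trip home, the expected cost is at most $(8\sqrt k+1)\Lambda$, and $\Lambda\le2V$.

A pass uses $q+1$ macros, at most one for each site it newly visits. The trip home uses one more. □

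The macros can be computed in polynomial time when there is no opponent, by linear programming, and when there is no chance, by backward induction. In general they require solving a stochastic game on $\mathcal X$.

## Worst-Case Investigation

Two families of games show the limits of these results.

### Comparison to Single-Goal Macros

Consider an MDP whose only states are the $k$ sites. The robot may *wander* to a uniformly random site at cost 1, or *dash* to a site of its choice at cost $k/2$.

With $n\ge2$ sites pending, the function that is $0$ on them and $k/n$ elsewhere is consistent. So the next delivery costs at least $k/n$ in expectation, and wandering achieves this. Hence $V=\Theta(k\log k)$.

The optimal macro for any single goal is a dash. These macros are perfectly deterministic, yet every plan made from them costs at least $k^2/2$. Single-goal macros can therefore lose a factor $\Omega(k/\log k)$.

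Wandering from $s$ until the robot reaches $S-s$ costs $k/(|S|-1)$ and ends at a uniform member of that set. When we sum over $s\in S$, the prices cancel, so $\Lambda\le2k$. At least one logarithmic factor in Theorem 1 is therefore necessary.

### Estimating the Cost of Large Games

**Theorem 3** *There is a constant $C$ with the following property. Fix $\epsilon\in(0,1)$, and let $\rho(k)$ be polynomial-time computable, with $C\log^3k\le\rho(k)$ for all $k\ge2$ and $\rho(k)\le k^{1-\epsilon}$ for all large $k$. Given a game with rational data and a rational $\theta>0$, distinguishing $V\ge\theta$ from $V\le\theta/\rho(k)$ is an NP-complete promise problem. It is NP-hard even for games with $2k$ states and no chance.*

**Proof:** For membership, guess $S$ and consistent functions $g,f_s$ with $f_s\le g$ on $S-s$. Accept if $\sum_{s\in S}(f_s(s)-g(s))>2\theta/\rho(k)$. The linear programs in the proof of the lower bound show that $\Lambda$ is attained by functions of polynomial bit length. For large enough $C$, Theorem 1 shows that this test is correct.

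For hardness, we use the following theorem (Håstad 1999; Zuckerman 2007). For every $\eta>0$, it is NP-hard to distinguish $\nu$-vertex graphs with independence number $\alpha\ge\nu^{1-\eta}$ from those with $\alpha\le\nu^{\eta}$.

*The graph.* Given such a graph, let $\ell=\lceil1/\eta\rceil$. The sites are the $k=\nu^\ell$ tuples of $\ell$ vertices. Two tuples are adjacent if they are adjacent in some coordinate. This graph has independence number $\alpha^\ell$. The *room* of a site $v$ consists of $v$ and its neighbors.

Call a set $I$ of sites *irredundant* if each $s\in I$ lies in a room that contains no other member of $I$. We claim that then
$$|I|\le\beta:=\alpha^\ell+\ell\nu.$$
The members for which their own room serves form an independent set. Any other member $s$ uses the room of some $v$ adjacent to $s$ in a coordinate $i$. That room contains every tuple whose $i$th entry is $s_i$, so $s$ is the only member of $I$ with that entry. There are at most $\ell\nu$ such members, which proves the claim.

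*The game.* The states are the sites and the rooms, and any site serves as the depot. From a site $s$, the robot may dash to any site at cost $k$. It may instead pay 1 and be placed in a room containing $s$, chosen by the opponent. From a room, it pays 1 and moves to any site of that room.

*Large independence number.* Let $I$ be an independent set of at least $k^{1-\eta}$ sites. Whenever it can, the opponent picks the room of the most recently visited member of $I$. The robot then needs a dash to get from one member of $I$ to another. So $V\ge k(k^{1-\eta}-1)$.

*Small independence number.* Here $\beta\le(\ell+1)k^\eta$. Fix $S$ and a consistent $g$. By (2), the values of $g$ on sites differ by at most $k$, and every toll is at most $2k$.

Let $4\le\tau\le2k$, and suppose that the toll at $s$ exceeds $\tau$. Then some room containing $s$ has no $t\in S-s$ with $g(t)\le g(s)+\tau/2$. Otherwise the toll would be at most $2+\tau/2\le\tau$.

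Among the sites with toll above $\tau$, those whose prices lie in a common interval of length $\tau/2$ thus form an irredundant set. At most $4k/\tau$ such intervals cover all the prices. Hence
$$\sum_{s\in S}\iota_{S,g}(s)\le4k+\int_4^{2k}\frac{4k\beta}{\tau}\,d\tau\le4k(1+\beta\ln k).$$
Theorem 1 gives $V=O(k^{1+\eta}\log^4k)$. With $\eta=\epsilon/3$, the two cases differ by a factor greater than $k^{1-\epsilon}$ for large $k$. □

On these games, layered passes run in polynomial time. So the robot can play within $O(\sqrt k)$ of optimal, although it cannot estimate the optimum within $k^{1-\epsilon}$ unless P = NP. There is no contradiction, because the robot never needs to find the opponent's best reply.

## Related Work

Theorem 1 has two classical ancestors. For an uncontrolled chain, Matthews (1988) bounds the cover time by a logarithmic multiple of the largest hitting time. For a directed graph, Frieze, Galbiati, and Maffioli (1982) build a tour from logarithmically many assignment solutions on subsets of the vertices. Constant-factor estimates are now known for reversible chains (Ding, Lee, & Peres 2012) and for directed graphs (Svensson, Tarnawski, & Végh 2020). These results are sharper than ours in their own settings. Their methods need either a fixed transition law or cycles that can be traversed and spliced exactly.

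Blum *et al.* (2007) and Zahavy *et al.* (2020) develop the routing side of robot delivery for deterministic motion. Nawaz and Ornik (2022) study optimal cover times in MDPs. Haslegrave, Sauerwald, and Sylvester (2022) show that optimally steering a random walk to cover a directed graph is PSPACE-complete. Rohwedder and Zenklusen (2026) use linear programming to approximate submodular rewards in MDPs. None of these models has an opponent. Games with several reachability goals are studied by Fijalkow and Horn (2010), who ask which player wins rather than at what cost. We know of no earlier polylogarithmic characterization of covering cost in games, with or without chance.

Several steps use familiar ideas. Lemma 2 is a leave-one-out argument of the kind used by Haussler, Littlestone, and Warmuth (1994). Recurrence (6) is the one that governs the method of Frank and Wolfe (1956). Halving a route recursively is central to Chekuri and Pál (2005). The graph-power argument in Theorem 3 follows the treatment of induced matchings by Chalermsook, Laekhanukit, and Nanongkai (2013). The main new step is Lemma 3, which exchanges a worst case over histories with an average over positions.

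## Conclusions

Up to a factor $O(\log^3k)$, a delivery round can be expensive for only one reason: there is a set of sites among which single hops are expensive, after adjusting for prices. This holds for any mixture of control, chance, and opposition, and it justifies a broad form of the separation between navigation and routing that Lane and Kaelbling proposed.

Three limitations remain. First, we do not know how to compute the polylogarithmic strategy efficiently, and our guarantee from polynomially many navigation problems is $O(\sqrt k)$. Second, we have only placed the exponent of the logarithm between 1 and 3. Third, we require a return to the depot. Dropping that requirement lowers $V$ by at most $\max_t d(t,r)$. This changes $V$ by only a constant factor when $d(t,r)=O(d(r,t))$ for all sites, but domains with irreversible moves need a different bound.
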